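# A Lower Bound on Within-Step Dependence in Sampled Langevin World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

World models are fitted to frames, while the scenes they describe keep evolving between frames. A recent theorem identifies which state variables a policy reads and which its actions change. It needs next-step randomness that varies enough, and its coverage is set by conditional independences among next-step variables. We determine that coverage when frames sample overdamped Langevin dynamics with smooth bounded forces and state-independent noise, and the preceding state supplies the variation at some fixed action. At every frame interval, with no genericity condition, each interacting subsystem is then a clique of the within-step dependence graph. The guarantee therefore covers exactly the variables that interact with no other variable. The obstruction is quantitative. On any graph that is not a disjoint union of cliques, a uniform variation margin $\gamma$ forces a mixed derivative of the log transition density to have supremum at least $c\gamma^9$ across some missing edge. Constructions realize every disjoint union of cliques and show that the exponent cannot be lowered below 2. Actions that change the noise covariance can escape the clique restriction. For general uniformly elliptic diffusions with smooth bounded coefficients, the graph's connected components are the interacting subsystems, outside a discrete set of frame intervals.

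## 1 Introduction

A world model predicts the next frame from the current frame and an action, for example a push on the first of three cups joined by elastic links. To audit the policy behind a log of such pushes, one wants to know which variables it reads (the *read set*) and which its actions change (the *effect set*). Anonymous (2026) shows that video and logged actions can reveal both. That result allows next-step variables to depend on one another, so a response may travel from cup to cup within one step. When these dependencies form a chain, its interior variables keep guaranteed effect labels.

Within-step dependence is often motivated by interactions that are faster than the camera (Lippe et al., 2023; Yamada et al., 2026). Identification through its graph, however, needs two things at once: missing edges, and enough variation along the remaining edges (Zhang et al., 2024; Li et al., 2025). The examples of Anonymous (2026) meet both needs by specifying a discrete-time kernel directly. A physical system offers less freedom, because the same forces determine the variation and the graph.

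Sampling is known to destroy conditional independences in examples (Aalen et al., 2016; Lacker et al., 2021). For stationary laws, Boege et al. (2024) characterize the independences shared by all drifts with a given sparsity pattern. These results leave room for particular systems whose dependencies cancel, and the four-cycle of Anonymous (2026) rests on an exact cancellation. This raises our question:

*Can a sampled system with interacting variables have both the missing edges and the variation that identification needs?*

We answer it for Langevin dynamics with smooth bounded forces and state-independent noise, when the preceding state supplies the variation. Only edges between separate subsystems can then be missing (Theorem 1), and a lower bound limits how nearly an edge can be missing (Theorem 2). Section 4 gives constructions and examines variation supplied by actions, nonconservative forces, and state-dependent noise.

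## 2 Problem Formulation

We use the setting of Anonymous (2026), with $n$ dynamic variables and no static content, and let the transition come from continuous time.

**Sampled interaction model.** At each frame, the policy draws an action $a$ from a positive density on an open set $\mathcal A$. The action is held for the frame interval $\tau>0$, during which the state in $\mathbb R^n$ follows

$$dZ_t=b(Z_t,a)\,dt+\Sigma(Z_t,a)^{1/2}\,dW_t. \tag{1}$$

Let $K_a(x\mid u)$ be the density of $Z_\tau$ at $x$ given $Z_0=u$. Write $\ell=\log K_a(x\mid u)$, with subscripts for derivatives in $x$.

**Definition 1 (Subsystems).** A partition of $[n]$ *decouples* Eq. (1) if, for every action, $\Sigma$ is block diagonal and the coefficients $(b_I,\Sigma_{II})$ of each block $I$ depend on the state only through $z_I$. The *subsystems* are the blocks of the finest such partition. A variable is *free* if it forms a subsystem alone.

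A free variable may be read by the policy and driven by the action. While an action is held, it neither influences nor responds to another state variable.

**Union graph.** The graph $G$ on $[n]$ omits $\{k,l\}$ when next-step variables $k$ and $l$ are independent given the other next-step variables, the preceding state, and the action. For positive smooth kernels, this means that $\ell_{kl}(\cdot\mid u,a)\equiv0$ for almost every $(u,a)$ (Lin, 1997). No edge joins different subsystems.

Write $N[i]$ for $i$ together with its neighbors. A *cluster graph* is a disjoint union of cliques. Equivalently, it has no path $k-j-l$ whose distinct endpoints are nonadjacent.

**Guarantee ranges.** Call $j\ne i$ *intimate* to $i$ if $N[i]\subseteq N[j]$. The set $U_\Psi$ contains the variables with no intimate neighbor. Its subset $U_{\rm sep}$ contains those that are also intimate to no variable.

Anonymous (2026) considers stationary logs with frames diffeomorphic to the state. Its hypotheses are Assumption 2 below and two role conditions: each policy input carries conditional information about the action, and next-step marginals are continuously differentiable in the action. Its Lemma 2 shows that every candidate model reproducing the logs has at least as many union-graph edges as $G$. Its Theorem 1 shows that candidates with the fewest edges carry the true effect labels on $U_\Psi$ and the true read labels on $U_{\rm sep}$.

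**Example (three linked cups).** The cups move on a viscous surface and receive independent jolts. Bounded forces link cup 1 to cup 2 and cup 2 to cup 3. If $G$ were the chain $1-2-3$, then cup 2 would lie in $U_\Psi$. If $G$ is the triangle, both ranges are empty.

## 3 Bounding within-step dependence

### 3.1 What a missing edge costs

Why should a missing edge restrict variation? Suppose cups 1 and 3 are conditionally independent. For bounded conservative forces, we show that the conditional law of cup 3, given the other final positions, then ignores where cup 1 started. We may therefore start cup 1 arbitrarily far away.

In that limit, the transition density exposes the coupling between cups 1 and 2 at their final positions. This coupling gives a linear relation among second derivatives of $\ell$, with coefficients that do not depend on the preceding state. A variation condition forbids nontrivial relations of exactly this kind.

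### 3.2 Assumptions

**Assumption 1 (Langevin dynamics).** The matrix $\Sigma=\Sigma_a$ is positive definite and independent of the state, and $b(z,a)=\Sigma_a\nabla\phi_a(z)$. Both $\Sigma_a$ and $\phi_a(z)$ are smooth in their arguments. Every $z$-derivative of $\phi_a$ of order at least one is bounded, locally uniformly in $a$.

Here $-\phi_a$ is a potential energy. The forces may be strong and nonlinear, and the noise may be correlated.

**Assumption 2 (Distributional variation; Anonymous, 2026).** For every $x$, no nontrivial linear combination of

$$(\ell_{ii})_{i\in[n]},\qquad(\ell_i)_{i\in[n]},\qquad(\ell_{ij})_{\{i,j\}\in\mathcal E(G)}$$

is almost everywhere constant in $(u,a)$.

**Assumption 3 (State variation).** There is an action $a_0$ such that, for every $x$ and $l$, no nontrivial linear combination of $\big(\ell_{jl}(x\mid u,a_0)\big)_{j\in N[l]}$ is constant in $u$.

Assumption 3 concerns one Hessian row at a time. It holds whenever Assumption 2 holds with the action frozen. Anonymous (2026) verifies variation in that way for all its constructions, including the cup, the five-chain, and the four-cycle.

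### 3.3 Exact coverage and a lower bound

**Theorem 1 (Guaranteed variables are free).** *Fix any $\tau>0$, and suppose Assumptions 1 and 3 hold. Two distinct variables are adjacent in $G$ if and only if they belong to the same subsystem. Consequently,*

$$U_\Psi=U_{\rm sep}=\{i: i\text{ is free}\}. \tag{2}$$

Under these assumptions, no choice of forces, noise correlations, or frame interval produces the five-chain or the four-cycle. No response passed from one variable to another receives a guaranteed label.

**Labels outside the range.** Suppose the hypotheses of Anonymous (2026) hold as well. If the policy reads $i$ and ignores $j$ in the same subsystem, then some minimum-edge candidate marks $j$ as read (Appendix B.4). A sharper analysis of the criterion therefore cannot extend its read guarantee to that variable.

Exact independence may seem too much to ask. We next let a modeler propose any graph $H$, and we measure the dependence it neglects. Fix an action and a radius $R$, and define

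$$\varepsilon_H=\max_{\substack{k\ne l\\ \{k,l\}\notin\mathcal E(H)}}\ \sup_{u,x}|\ell_{kl}|,
\qquad
\gamma_H=\inf_x\ \min_l\ \min_{\substack{c\in\mathbb R^{N_H[l]}\\|c|=1}}\ \operatorname*{osc}_{u:\,|u-x|\le R}\ \sum_{j\in N_H[l]}c_j\ell_{jl}. \tag{3}$$

Here $\operatorname{osc}$ is the supremum minus the infimum, and an empty maximum is zero. The margin $\gamma_H$ is a uniform version of Assumption 3 on the proposed graph.

**Theorem 2 (Variation forces neglected dependence).** *Under Assumption 1, every graph $H$ that is not a cluster graph satisfies*

$$\varepsilon_H\ \ge\ c\,\gamma_H^{\,9}. \tag{4}$$

*The constant $c>0$ depends only on $n,\tau,R,\Sigma_a$, and bounds on $\nabla\phi_a$ and finitely many of its derivatives.*

Appendices A and B prove both theorems.

## 4 Constructions and boundaries

### 4.1 Attainable graphs

**Theorem 3 (Attainability).** *For every graph $H$ and every $\tau>0$, there are constants $R,c,C>0$ and stationary logged processes, indexed by small $\lambda>0$, with the following properties. They satisfy Assumption 1 with $\Sigma=I$ and derivative bounds uniform in $\lambda$. At every action,*

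$$\gamma_H\ge c\lambda,\qquad \varepsilon_H\le C\lambda^2.$$

*If $H$ is a cluster graph, then $G=H$, and Assumptions 2 and 3 and both role conditions hold.*

Cluster graphs are thus exactly the union graphs possible under Assumptions 1 and 3. For every other graph, the best exponent in Eq. (4) lies between 2 and 9.

### 4.2 Variation supplied by actions

Assumption 2 also lets the action supply variation. Ordinary pushes under independent noise still cannot produce the five-chain or the four-cycle.

**Proposition 1 (External pushes).** *Suppose Assumptions 1 and 2 hold at some $\tau>0$, with $\Sigma$ diagonal and action-independent and $\phi_a(z)=\phi_0(z)+z^{\mathsf T}Ba$ for a constant matrix $B$. Then every triangle-free connected component of $G$ has at most two vertices.*

Actions that reshape the noise behave differently. Hence Assumption 2 cannot replace Assumption 3 in Theorem 1.

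**Proposition 2 (Actions that change the noise).** *For every graph $H$ with an edge and every $\tau>0$, some stationary logged process with action-dependent $\Sigma_a$ satisfies Assumptions 1 and 2 and has $G=H$. Each edge of $H$ carries a coupling force on an open set of actions.*

### 4.3 Nonconservative forces and state-dependent noise

For a wider class of dynamics, we determine the components of $G$ without any variation condition.

**Theorem 4 (Components).** *Suppose $b$ and $\Sigma$ are smooth and bounded together with all their state derivatives, and $\Sigma$ is uniformly positive definite, with bounds locally uniform in $a$. There is a set of frame intervals, finite in each bounded range, outside which the connected components of $G$ are exactly the subsystems.*

Outside that set, an empty union graph means that every variable is free. Boundedness cannot simply be dropped. The planar system with $\Sigma=I$ and $b(z)=(-z_1-z_2,\ z_1-z_2)$ is coupled, yet its kernel is an isotropic Gaussian at every $\tau$.

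### 4.4 What this means for world-model benchmarks

A sparse force graph does not justify a sparse within-step graph. In the setting of Theorem 1, a benchmark whose variables form one subsystem of size at least two has no guaranteed label, at any camera speed. An Euler step can hide this, since with diagonal noise its union graph is empty whatever the forces are. A simulator intended to represent continuous dynamics should therefore have its identification premises checked on the sampled dynamics.

## 5 Conclusion

For Langevin dynamics with smooth bounded forces and state-independent noise, state variation makes every subsystem a clique. The read and effect guarantees then cover exactly the free variables, and approximate sparsity is limited by a polynomial lower bound. Within this class, guarantees for interacting variables need another source of information. Actions that change the noise are one such source.

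## A Kernel identities and missing edges

**Guide to the proofs.** This appendix turns a missing edge into a linear relation. Appendix B applies the relation to prove Theorems 1 and 2 and Proposition 1. Appendix C gives the constructions, and Appendix D proves Theorem 4.

### A.1 Normalization and notation

Fix an action under Assumption 1. Rescale time by $\tau$ and the state by $(\tau\Sigma_a)^{-1/2}$. With $\phi$ denoting the transformed potential, the process becomes $dZ=\nabla\phi(Z)\,dt+dW$, observed at time 1.

The original coordinate directions become the basis $p_i=(\tau\Sigma_a)^{-1/2}e_i$, which need not be orthogonal. For a vector $p$, write

$$f_p=p\cdot\nabla_xf,\qquad \partial'_pf=p\cdot\nabla_uf.$$

A subscript $i$ abbreviates $p_i$, so $\ell_{ij}$ keeps its meaning. Choose $R'$ so that the ball in Eq. (3) lies in $|x-u|\le R'$. Constants in $O(\cdot)$ depend only on $R'$ and the quantities listed in Theorem 2.

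Set $V=\frac12|\nabla\phi|^2+\frac12\Delta\phi$ and $\xi=x-u$. Girsanov's theorem and Itô's formula give the standard expression for the time-$t$ density:

$$(2\pi t)^{-n/2}\exp\Big(\phi(x)-\phi(u)-\frac{|\xi|^2}{2t}+\chi(t,u,x)\Big), \tag{A.1}$$

$$\chi(t,u,x)=\log\mathbb E\exp\Big(-t\int_0^1V\big((1-r)u+rx+\sqrt t\,\beta_r\big)\,dr\Big), \tag{A.2}$$

where $\beta$ is a standard Brownian bridge.

The function $V$ and all its derivatives are bounded, and $\|\beta\|=\sup_r|\beta_r|$ has all moments. Hence $\chi$ and each of its derivatives in $(t,u,x)$ are bounded for $t\in[\frac12,2]$. The formulas also show that $\ell_{kl}$ is continuous in $(x,u,a)$. A non-edge of $G$ therefore gives $\ell_{kl}=0$ at every context.

Substituting Eq. (A.1) into Kolmogorov's forward and backward equations gives

$$\partial_t\chi=\tfrac12\Delta_x\chi+\tfrac12|\nabla_x\chi|^2-t^{-1}\xi\cdot\nabla_x\chi-V(x), \tag{A.3}$$

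$$\partial_t\chi=\tfrac12\Delta_u\chi+\tfrac12|\nabla_u\chi|^2+t^{-1}\xi\cdot\nabla_u\chi-V(u).$$

Define

$$T=\nabla_x+\nabla_u,\qquad \square=\tfrac12(\Delta_x-\Delta_u),\qquad [f,g]=\nabla_xf\cdot\nabla_xg-\nabla_uf\cdot\nabla_ug.$$

Subtracting the two equations at $t=1$ removes the time derivative:

$$\xi\cdot T\chi=\square\chi+\tfrac12[\chi,\chi]-V(x)+V(u). \tag{A.4}$$

This identity is why a single frame interval suffices. All functions below are evaluated at $t=1$.

### A.2 Distant starting points

**Lemma 1 (Far field).** *Let $p$ be a basis vector, and let $\xi=\xi_0+sp$ with $|\xi_0|\le R'$ and $s\ge1$. For each fixed derivative $D$ in $(u,x)$, of any order including zero,*

$$D\chi_p=O(1/s),\qquad s\,D\chi_{pp}=-D\big(V_p(x)\big)+O(1/s). \tag{A.5}$$

*Proof.* First allow $D$ to include time derivatives. Multiply Eq. (A.3) by $t$ and apply $D$. All terms other than $\xi\cdot\nabla_xD\chi$ are bounded, so this term is bounded too. It equals $sD\chi_p+O(1)$, which proves the first estimate.

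Next differentiate Eq. (A.3) in the $x$-direction $p$:

$$\xi\cdot\nabla_x\chi_p=-V_p(x)-\chi_p+\tfrac12\Delta_x\chi_p+\nabla_x\chi\cdot\nabla_x\chi_p-\partial_t\chi_p.$$

Apply $D$ and substitute $\xi=\xi_0+sp$. Apart from $sD\chi_{pp}$ and $D(V_p(x))$, each term is a bounded multiple of $\chi_p$ or one of its derivatives. The first estimate makes these terms $O(1/s)$. □

### A.3 The relation forced by a missing edge

**Lemma 2 (Missing-edge relation).** *Let $p,q$ be basis vectors with $\sup_{u,x}|\ell_{pq}|\le\varepsilon\le1$. Then:*

1. *$|p\cdot q|\le\varepsilon$, $|\phi_{pq}|\le2\varepsilon$, and $|\chi_{pq}|\le2\varepsilon$.*
2. *For $|x-u|\le R'$,*
$$\nabla V_p(x)\cdot\nabla_x\chi_q(u,x)=O(\varepsilon^{2/9}). \tag{A.6}$$
3. *If $\varepsilon=0$, then $V_{pq}$, $\partial'_p\chi_q$, and the left side of Eq. (A.6) vanish everywhere.*

*Proof.* **The three terms are separately small.** By Eq. (A.1),

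$$\ell_{pq}=\phi_{pq}(x)-p\cdot q+\chi_{pq}.$$

Take $u=x-sp$ and let $s\to\infty$. Lemma 1 gives $|\phi_{pq}-p\cdot q|\le\varepsilon$, and hence $|\chi_{pq}|\le2\varepsilon$ everywhere. Since $\phi_q$ is bounded, the average of $\phi_{pq}$ over a long segment in direction $p$ tends to zero. Part 1 follows.

Put $\eta=\varepsilon^{8/9}$. On $\mathbb R^{2n}$, the Landau–Kolmogorov inequality states

$$\|\nabla^jg\|_\infty\le C\|g\|_\infty^{1-j/m}\|\nabla^mg\|_\infty^{j/m}\qquad(0\le j\le m).$$

With $m=27$, it shows that all $(u,x)$-derivatives of $\chi_{pq}$ through order three are $O(\eta)$.

**Two differentiated identities.** Differentiate Eq. (A.4) in the $x$-directions $p$ and $q$:

$$\partial'_p\chi_q+\partial'_q\chi_p-[\chi_p,\chi_q]+V_{pq}(x)
=\square\chi_{pq}+[\chi,\chi_{pq}]-2\chi_{pq}-\xi\cdot T\chi_{pq}. \tag{A.7}$$

The right side and its first derivatives are $O(\eta(1+|\xi|))$. One more $x$-derivative in direction $p$ therefore gives

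$$\partial'_q\chi_{pp}-[\chi_{pp},\chi_q]+V_{ppq}(x)=O\big(\eta(1+|\xi|)\big). \tag{A.8}$$

**The starting point can be moved.** Let $S\ge1$ and $d_S=S\eta+1/S$. Let $D$ be the identity or a first derivative in $(u,x)$. Consider a point with

$$x-u=\xi_0+s_0p,\qquad|\xi_0|\le R',\qquad0\le s_0\le S. \tag{A.9}$$

Apply $D$ to Eq. (A.7) and evaluate at $(u,x+sp)$ for $s\in[S,2S]$. The first term differs by $O(S\eta)$ from its value at $(u,x)$, because its derivative along this displacement is $D\partial'_p\chi_{pq}$. The next two terms are $O(1/S)$ by Lemma 1. Thus

$$D\partial'_p\chi_q(u,x)+(DV_{pq})(x+sp)=O(d_S).$$

The second term is the $s$-derivative of a bounded function, so its average over $[S,2S]$ is $O(1/S)$. Averaging bounds the first term, and the identity then bounds the second. Since $x$ is arbitrary,

$$D\partial'_p\chi_q=O(d_S)\ \text{ on the set (A.9)},\qquad DV_{pq}=O(d_S)\ \text{ everywhere}. \tag{A.10}$$

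**The far field gives the relation.** Fix $|x-u|\le R'$ and $1\le s\le S$, and put $u_s=u-sp$. Integrating Eq. (A.10) gives

$$\nabla_x\chi_q(u_s,x)=\nabla_x\chi_q(u,x)+O(sd_S).$$

At $(u_s,x)$, Lemma 1 gives

$$s\nabla_u\chi_{pp}=O(1/s),\qquad s\nabla_x\chi_{pp}=-\nabla V_p(x)+O(1/s).$$

Evaluate Eq. (A.8) at this point and multiply by $s$. Using $sV_{ppq}=O(sd_S)$ and $s^2\eta\le sd_S$, we obtain

$$\nabla V_p(x)\cdot\nabla_x\chi_q(u,x)=O(1/s+sd_S).$$

If $\varepsilon>0$, choose $S=\eta^{-1/2}$ and $s=\eta^{-1/4}$. The error is $O(\eta^{1/4})=O(\varepsilon^{2/9})$.

If $\varepsilon=0$, let $S\to\infty$ here and in Eq. (A.10), and then let $s\to\infty$. The radius $R'$ can be arbitrarily large, so part 3 follows. □

### A.4 Nearly separable potentials

**Lemma 3 (Separation).** *Let $E$ be a linear subspace. Suppose $|V_{ew}|\le\delta$ everywhere for all unit vectors $e\in E$ and $w\in E^\perp$. Then $\chi_{ew}=O(\delta)$ everywhere for these vectors.*

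*Proof.* Let $F(\beta)=\int_0^1V((1-r)u+rx+\beta_r)\,dr$. Under the bridge law reweighted by $e^{-F}$,

$$\chi_{ew}=-\mathbb E[F_{ew}]+\operatorname{Cov}(F_e,F_w).$$

The first term has magnitude at most $\delta$. Decompose $\beta=\beta'+\beta''$ along $E$ and $E^\perp$. These parts are independent under the original bridge law. Integrating the mixed Hessian bound gives

$$F(\beta)=F(\beta')+F(\beta'')-F(0)+O(\delta\|\beta'\|\|\beta''\|),$$

$$F_e(\beta)=F_e(\beta')+O(\delta\|\beta''\|),\qquad F_w(\beta)=F_w(\beta'')+O(\delta\|\beta'\|).$$

The functions $F,F_e,F_w$ are bounded, and the bridge norms have finite moments. Dropping the three errors therefore changes the covariance by $O(\delta)$. After they are dropped, the reweighted law is a product law and the covariance is zero. □

## B Graph restrictions

### B.1 Proof of Theorem 2

Write $\varepsilon=\varepsilon_H$ and $\gamma=\gamma_H$, and take neighborhoods in $H$. We may assume $\gamma>0$. Because $\gamma=O(1)$, we may also assume $\varepsilon\le1$.

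Since $H$ is not a cluster graph, there are adjacent vertices $k,j$ with $N[j]\not\subseteq N[k]$. Define

$$I=\{i:N[i]\subseteq N[k]\},\qquad E=\operatorname{span}\{p_i:i\in I\}.$$

Then $k\in I$, $j\notin I$, and $I\cup\{j\}\subseteq N[k]$.

**Variation nearly separates the potential.** Fix $i\in I$ and $x$. Expand $\nabla V_i(x)=\sum_mc_mp_m$, where the coefficients are $O(1)$.

For $r\notin I$, choose $l\in N[r]\setminus N[k]$. Then $l\notin N[i]$, so Lemma 2 applies to $(p_i,p_l)$:

$$\sum_mc_m\chi_{ml}(u,x)=O(\varepsilon^{2/9})\qquad(|x-u|\le R').$$

The terms with $m\notin N[l]$ are $O(\varepsilon)$ by Lemma 2(1). Also, $\ell_{ml}-\chi_{ml}$ does not depend on $u$. Therefore, over the ball in Eq. (3),

$$\operatorname*{osc}_u\sum_{m\in N[l]}c_m\ell_{ml}=O(\varepsilon^{2/9}). \tag{B.1}$$

Since $r\in N[l]$, the definition of $\gamma$ gives $c_r=O(\varepsilon^{2/9}/\gamma)$. This holds for all $x$, $i\in I$, and $r\notin I$. Hence Lemma 3 applies to $E$ with $\delta=O(\varepsilon^{2/9}/\gamma)$.

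**Separation removes variation.** Let $w$ be the orthogonal projection of $p_j$ onto $E^\perp$. Its expansion $w=\sum_mc'_mp_m$ is supported on $I\cup\{j\}\subseteq N[k]$, and $c'_j=1$. Since $p_k\in E$, Lemma 3 gives

$$\sum_{m\in N[k]}c'_m\chi_{mk}=\chi_{wp_k}=O(\delta). \tag{B.2}$$

The definition of $\gamma$ now gives $\gamma=O(\delta)$. Thus $\gamma^2=O(\varepsilon^{2/9})$, which is Eq. (4). □

### B.2 Proof of Theorem 1

Suppose $G$ is not a cluster graph. Repeat Appendix B.1 with $H=G$ at the action $a_0$, so that $\varepsilon=0$.

By Lemma 2(3), the combination in Eq. (B.1) is constant over all $u\in\mathbb R^n$. Assumption 3 gives $c_r=0$, with no need for a uniform margin. Lemma 3 then applies with $\delta=0$. Equation (B.2) makes $\sum_mc'_m\ell_{mk}$ constant in $u$, although $c'_j=1$. This contradicts Assumption 3, so $G$ is a cluster graph.

Now take any action and any $k,l$ in different cliques. Lemma 2(1) gives

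$$\big((\tau\Sigma_a)^{-1}\big)_{kl}=p_k\cdot p_l=0,\qquad \partial_k\partial_l\phi_a=0.$$

The cliques therefore decouple the dynamics, so each subsystem lies within one clique. No edge joins different subsystems, so the two partitions agree.

In a clique component with at least two vertices, every vertex has an intimate neighbor. An isolated vertex belongs to $U_{\rm sep}$. This proves Eq. (2). □

### B.3 Proof of Proposition 1

The vectors $p_i$ are now orthogonal. Suppose a triangle-free component has at least three vertices, and take any two-edge path $k-j-l$ in it. The pair $\{k,l\}$ is a non-edge. Let $J$ be its set of common neighbors.

By Lemma 2, the mixed derivatives of $V$ and $\chi$ vanish on non-edges. At every action, Eq. (A.6) therefore becomes

$$\sum_{m\in J}|p_m|^{-2}\,V_{km}(x)\,\chi_{ml}(u,x)=0.$$

Replace $u$ by $u-sp_j$ and let $s\to\infty$. The term $m=j$ tends to zero by Lemma 1. Every other $m\in J$ is nonadjacent to $j$, so its term is unchanged by Lemma 2(3). Subtracting the limit from the original identity gives

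$$V_{kj}(x)\,\chi_{jl}(u,x)=0.$$

At fixed $x$, the factor $V_{kj}(x)$ is a polynomial in $a$. If this polynomial were nonzero, then $\chi_{jl}=0$ for almost every $(u,a)$. This would make $\ell_{jl}=\partial_j\partial_l\phi_0(x)$ almost everywhere constant, contrary to Assumption 2. Hence $V_{kj}\equiv0$.

Every edge of the component lies on such a path. Thus $V_{ji}\equiv0$ for each $j$ in the component and all $i\ne j$. Lemma 3 with $E=\mathbb Rp_j$ gives $\chi_{jl}\equiv0$ on an edge $\{j,l\}$, which again contradicts Assumption 2. □

### B.4 A selected candidate with a wrong read label

Take $i,j$ as in Section 3.3. We reuse the mixed cup encoder of Anonymous (2026): set $y_i=x_i+x_j$ and keep the other coordinates. Different subsystems remain conditionally independent. By Theorem 1, the candidate has no more edges than $G$, so it attains the minimum.

The conditional action law is invariant under state translations along $e_j$. Suppose the candidate's read label for $j$ were negative, that is, $A\perp Y_j\mid Y_{-j}$. Positivity of the state density would make the action law almost everywhere invariant along $e_j-e_i$ as well. It would then be invariant along $e_i$, contradicting the role condition for input $i$.

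## C Constructions

This appendix uses the original time and state units.

### C.1 Proof of Theorem 3

**Forces.** Let $\Omega$ contain all vectors $e_i$ and the vectors $e_i+e_j$ for $\{i,j\}\in\mathcal E(H)$. Take $\mathcal A=(-1,1)$, $\Sigma=I$, identity frames, and

$$\phi_a(z)=\lambda\sum_{\omega\in\Omega}\cos(\omega\cdot z)+\lambda az_1-(n+2)\sum_i\log\cosh(\lambda z_i). \tag{C.1}$$

Assumption 1 holds uniformly for $0<\lambda\le1$. In each fixed $C^m$ norm, uniformly in $a$,

$$V=-\frac\lambda2\sum_{\omega\in\Omega}|\omega|^2\cos(\omega\cdot z)+O(\lambda^2).$$

Expand Eq. (A.2) at $t=\tau$ and set $v=u-x$. Uniformly in $(u,x,a)$,

$$\nabla_x^2\ell=-\frac I\tau+\nabla^2\phi_a(x)-\frac{\lambda\tau}2\sum_{\omega\in\Omega}|\omega|^2h_\omega(x,v)\,\omega\omega^{\mathsf T}+O(\lambda^2), \tag{C.2}$$

where

$$h_\omega(x,v)=\int_0^1r^2e^{-\tau r(1-r)|\omega|^2/2}\cos\big(\omega\cdot x+(1-r)\,\omega\cdot v\big)\,dr.$$

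The explicit matrices in Eq. (C.2) vanish on non-edges of $H$. Hence $\varepsilon_H=O(\lambda^2)$.

**Variation.** At fixed $x$, each $h_\omega$ is a function of $\omega\cdot v$. It is the Fourier transform of a nonzero integrable function on $[-1,1]$. It is therefore not identically zero, and it tends to zero as $|\omega\cdot v|\to\infty$.

Suppose $\sum_\omega y_\omega h_\omega$ is constant in $v$. Sending $v$ to infinity in a direction orthogonal to no member of $\Omega$ shows that the constant is zero. The members of $\Omega$ are pairwise nonparallel. For $n\ge2$, we can thus translate any $v$ to infinity in a direction orthogonal to a chosen $\omega$ and to no other member. This gives $y_\omega=0$. For $n=1$ there is only one term, and the same conclusion holds.

The functions $h_\omega$ are periodic in $x$. Compactness of the torus and the unit sphere gives $R,c_0>0$ with

$$\operatorname*{osc}_{|v|\le R}\sum_\omega y_\omega h_\omega(x,v)\ge c_0|y|\qquad\text{for all }x,y.$$

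The matrices $\omega\omega^{\mathsf T}$ form a basis of the symmetric matrices supported on the diagonal and the edges of $H$. By Eq. (C.2), for small $\lambda$, every unit combination of those entries of $\nabla_x^2\ell$ has oscillation at least $c\lambda$. In particular, $\gamma_H\ge c\lambda$ and $H\subseteq G$.

If $H$ is a cluster graph, Eq. (C.1) is additive over its cliques, so $G=H$. Consider a linear combination as in Assumption 2 that is constant in $u$ at a fixed action. Since $\nabla_x\ell=(u-x)/\tau+O(1)$ and the Hessian is bounded, its first-derivative coefficients vanish. The oscillation bound removes the remaining coefficients. Assumptions 2 and 3 follow.

**Stationarity and roles.** Use the policy $\pi(a\mid u)\propto\exp(a\tanh u_1)$ from Anonymous (2026, Appendix H.6). For large $|z_i|$, the drift satisfies $\operatorname{sign}(z_i)\,b_i\le-\lambda/2$, uniformly in the other arguments.

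Put $\kappa=\lambda/4$ and $M(z)=\sum_i\cosh(\kappa z_i)$. The generator satisfies $L_aM\le-\kappa^2M+C_\lambda$, and hence

$$K_aM\le e^{-\kappa^2\tau}M+C'_\lambda \tag{C.3}$$

for every action. The policy-averaged chain is Feller and obeys the same inequality. Since $M$ has compact sublevel sets, the chain has an invariant probability law (Meyn & Tweedie, 2009, Chapter 12). This law has a positive density because $K_a>0$, and we initialize from it.

The action law changes injectively with $u_1$, so its only input carries conditional information. By Eqs. (A.1) and (A.2), $K_a$ and $\partial_aK_a$ are continuous and have Gaussian bounds in $x$, uniformly in $a$ at fixed $u$. The marginals are therefore continuously differentiable in $a$. □

### C.2 Proof of Proposition 2

Let $\mathcal A$ be a union of disjoint bounded open intervals: $\mathcal A_0=(0,1)$ and one interval $\mathcal A_e$ for each edge $e$ of $H$.

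On $\mathcal A_e$, use $\Sigma=I$ and the potential (C.1) for the graph whose only edge is $e$, with the push term removed and $\lambda=1$. This couples the endpoints of $e$ and creates no other union-graph edge.

On $\mathcal A_0$, enumerate the set $\Omega$ of $H$ as $\omega_1,\dots,\omega_N$ and take

$$\phi_a=0,\qquad\Sigma_a^{-1}=Q(a)=I+\sum_{m=1}^Na^m\,\omega_m\omega_m^{\mathsf T}.$$

There $\nabla_x^2\ell=-Q(a)/\tau$ and $\nabla_x\ell=Q(a)(u-x)/\tau$. Hence $G=H$. In any constant combination, varying $u$ removes the first-derivative coefficients. Linear independence of the powers $a^m$ then removes the Hessian coefficients. Assumption 2 holds.

On $\mathcal A_0$ we have $\Sigma_a\preceq I$, so $K_aM\le e^{\kappa^2\tau/2}M$. Equation (C.3) holds on the other intervals. Choose a state-independent policy with a positive density and small enough mass on $\mathcal A_0$. Its averaged kernel satisfies $\bar KM\le\theta M+C$ with $\theta<1$. Stationarity follows as in Appendix C.1. □

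## D Components for general diffusions

We prove Theorem 4. Under its hypotheses, transition densities are positive and smooth, and transition laws are weakly continuous in $(u,a)$. We also use the following standard result. A uniformly elliptic operator with bounded uniformly continuous coefficients generates an analytic semigroup on bounded uniformly continuous functions (Lunardi, 1995, Chapter 3).

Fix a partition $[n]=I\sqcup J$ and an action. Let $L$ be the generator and $P_t$ its semigroup. For $f\in C_c^\infty(\mathbb R^I)$ and $g\in C_c^\infty(\mathbb R^J)$, put

$$\mathcal C(t,u)=P_t(fg)(u)-P_tf(u)\,P_tg(u).$$

**Lemma 4 (Three derivatives suffice).** *If the first three time derivatives of $\mathcal C$ vanish at $t=0$ for all $f,g,u$, then $I\sqcup J$ decouples the dynamics at this action.*

*Proof.* Define $\Gamma_0(f,g)=fg$ and

$$\Gamma_{r+1}(f,g)=L\Gamma_r(f,g)-\Gamma_r(Lf,g)-\Gamma_r(f,Lg).$$

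Applying $L$ to the output of a bilinear map commutes with applying it to the arguments. The binomial theorem therefore gives

$$\partial_t^m\mathcal C(0,\cdot)=\sum_{r=1}^m(-1)^{r-1}\binom mrL^{m-r}\Gamma_r(f,g).$$

So $\Gamma_1,\Gamma_2,\Gamma_3$ vanish on all the stated pairs $(f,g)$.

**The noise separates.** Since $\Gamma_1(f,g)=\nabla f^{\mathsf T}\Sigma\nabla g$, we have $\Sigma_{IJ}=0$. At a point where $\nabla f=0$,

$$0=-\Gamma_2(f,g)=\tfrac12\sum_{i,i'\in I}f_{ii'}\,(\nabla_J\Sigma_{ii'})^{\mathsf T}\Sigma_{JJ}\nabla g.$$

The point, the Hessian of $f$, and the gradient of $g$ can be chosen freely. Hence $\Sigma_{II}$ depends only on $z_I$, and symmetrically $\Sigma_{JJ}$ depends only on $z_J$. Thus $\Sigma^{-1}$ is a product Riemannian metric. Both factors are complete, being uniformly comparable to Euclidean space.

**The drift separates.** In this metric, $L$ is half the Laplace–Beltrami operator plus a vector field. Bochner's formula (Bakry et al., 2014) reads

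$$\Gamma_2(h,h')=\langle\operatorname{Hess}h,\operatorname{Hess}h'\rangle+\rho(\nabla h,\nabla h')$$

for a symmetric tensor $\rho$. The Hessians of $f$ and $g$ lie in different blocks. Hence $\Gamma_2(f,g)=0$ makes the mixed block of $\rho$ vanish.

Fix a point $z^0$ and $i\in I$. Choose $f=z_i$ near $z_I^0$, so that $Lf=b_i$ near $z^0$. Choose $g$ with zero gradient and arbitrary Hessian at $z_J^0$.

The function $Lg$ is constant on the slice $z_J=z_J^0$. Its $I$-gradient and $II$-Hessian vanish there, so $\Gamma_2(f,Lg)(z^0)=0$. At $z^0$ we obtain

$$0=-\Gamma_3(f,g)=\Gamma_2(b_i,g)=\langle\operatorname{Hess}_{JJ}b_i,\operatorname{Hess}g\rangle.$$

Thus $b_i(z_I,\cdot)$ is affine along every geodesic of the second factor. These geodesics extend for all time and $b_i$ is bounded, so $b_i$ does not depend on $z_J$. Exchanging $I$ and $J$ finishes the proof. □

*Proof of Theorem 4.* Suppose $I\sqcup J$ does not decouple the system. Lemma 4 supplies an action and $f,g,u$ for which $\mathcal C(\cdot,u)$ has a nonzero derivative at zero. This function is nonzero for all small $t>0$ and analytic on $(0,\infty)$. It therefore has finitely many zeros in each bounded interval.

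If $G$ has no edge between $I$ and $J$ at frame interval $\tau$, then the kernel factorizes across this partition for almost every $(u,a)$. Weak continuity gives $\mathcal C(\tau,u)=0$ at the chosen context too.

Exclude these zeros for each of the finitely many partitions that do not decouple. At every remaining $\tau$, each component of $G$ decouples from its complement. No edge joins different subsystems, so components and subsystems agree. □

## E Related Work

**Identification from within-step graphs.** Intimate neighbors and the minimum-edge argument come from Zhang et al. (2024), and Li et al. (2025) develop a temporal version. The neighborhood-inclusion order used in Appendix B appears in Draisma et al. (2013). The two guarantee ranges are due to Anonymous (2026), which also observes that a fixed semi-implicit Euler coupling violates Assumption 2. Yamada et al. (2026) note another noise structure that violates a related condition. Theorem 1 instead classifies all graphs possible for a nonparametric class of exactly sampled dynamics.

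**Graphs of diffusions.** Lacker et al. (2021) give a Gaussian example whose time marginals lose the Markov field property, and they ask about nontrivial cases in which it persists. Theorem 1 addresses a version of that question in which the property holds from every deterministic start, under Assumptions 1 and 3. Boege et al. (2024) show that marginal independences account for all conditional independences common to the stationary laws of a drift pattern. Our results concern finite-time kernels and constrain each individual system. Wang et al. (2026) identify latent diffusions from shifts in their noise, a source of variation similar to that in Proposition 2.

**Techniques.** Eliminating time between the forward and backward equations is used in diffusion testing by Aït-Sahalia (1996). Lemma 1 is analogous to the high-velocity limits of inverse scattering (Enss & Weder, 1995). Appendix D uses the iterated forms of Bakry–Émery calculus.

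## F Scope of the results

Theorems 1 and 2 require conservative bounded forces and nondegenerate, state-independent noise. They do not cover inertia or unbounded linear springs. Theorem 4 allows nonconservative forces and state-dependent noise, but it determines only components and excludes a discrete set of frame intervals.

The quantity $\varepsilon_H$ is a supremum over all transitions, including unlikely ones, so Theorem 2 is not a sample-complexity bound. We have not determined its optimal exponent between 2 and 9. We also leave open whether Assumption 2 alone forces a cluster graph in the setting of Proposition 1 when triangles are allowed.
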